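\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\UG}{\mathcal{G}}
\newcommand{\Obs}{\mathcal{M}}
\newcommand{\Inj}{\mathcal{J}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\rk}{rk}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
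\newtheorem*{lem*}{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{Quantum advantage for Max-CSPs\\ equals the SDP integrality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A quantum assignment for a constraint satisfaction instance gives each variable a projective measurement, so that measurements sharing a constraint commute. We determine by how much such assignments can outperform classical ones, for every finite template with payoffs in $[0,1]$, promise templates included. Some instance has quantum value above $c$ and classical value below $s$ if and only if some instance has basic SDP value above $c$ and classical value below $s$. Pauli measurements on qubits always suffice. Assuming the Unique Games Conjecture and $\operatorname{P}\neq\operatorname{NP}$, the threshold of quantum advantage is therefore the threshold of efficient approximation. The construction loses an arbitrarily small amount of value, so it does not produce perfect strategies.
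\end{abstract}

\section{Introduction}

An instance of a \emph{constraint satisfaction problem} (CSP) asks for values of its variables that meet a list of local requirements. The permitted kinds of requirement are collected in a finite structure $\Y$, the \emph{template}. When the requirements cannot all be met, one asks for the largest fraction that can. This is the problem Max-CSP$(\Y)$, of which Max-Cut and Max-3SAT are examples. One algorithm governs the approximability of all these problems. Raghavendra~\cite{Rag08} showed that, under Khot's Unique Games Conjecture~\cite{Khot02}, the best polynomial-time guarantee is the \emph{integrality gap} of the basic semidefinite program (SDP), that is, the worst discrepancy between the value of that relaxation and the true optimum.

Entanglement gives another way of exceeding the true optimum. Suppose that one player must assign values to the variables of a constraint, that a second player must assign a value to one of these variables, and that their answers must agree. Without communication, classical players can do no better than follow a fixed assignment. Entangled players can replace the value of each variable by a projective measurement, as long as the measurements in each constraint commute. If all constraints are then satisfied with certainty, one speaks of a \emph{quantum homomorphism}~\cite{ABSZ17}; see~\cite{MR16} for the original notion for graphs.

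Ciardo~\cite{Cia24} connected this phenomenon to complexity theory. He organised the measurements on a Hilbert space $\HH$ into a minion $\mathscr Q_\HH$, and proved that every CSP outside $\operatorname{P}$ has an unsatisfiable instance with a quantum homomorphism. He also constructed a homomorphism from $\mathscr Q_\HH$ to the minion $\mathscr S$ of the basic SDP~\cite{CZ23,BGS23}, which excludes such instances for templates of bounded width. They are now known to exist for all other templates~\cite{Cia26}; see also~\cite{BZ25,Fre26,DDZ26}.

This classification records whether an advantage occurs, but not its size. It also does not separate easy problems from hard ones: linear equations have an advantage, just as 3SAT does. We consider the quantitative question.

\begin{question}\label{q_main}
Given a template, for which $c$ and $s$ is there an instance whose quantum value is above $c$ and whose classical value is below $s$?
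\end{question}

The homomorphism $\mathscr Q_\HH\to\mathscr S$ shows that the SDP value bounds the quantum value from above. On individual instances the bound is not tight. For Max-Cut on a triangle, all three measurements commute, so the quantum value is $2/3$ while the SDP value is $3/4$. More seriously, even the existence of a quantum homomorphism is undecidable~\cite{Slo19}.

\paragraph{Contributions}
We prove that the bound becomes tight once we pass from instances to templates. The answer to Question~\ref{q_main} is: \emph{exactly when the basic SDP has an instance with value above $c$ and classical value below $s$} (Theorem~\ref{thm_main}). This holds for all finite domains and arities and all payoffs in $[0,1]$. It also holds for promise templates $(\Y,\Y')$, where the quantum value is measured in $\Y$ and the classical value in $\Y'$. It is a converse, up to an arbitrarily small error, to the homomorphism $\mathscr Q_\HH\to\mathscr S$, and it has three consequences.

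\smallskip
\noindent$(i)$ \emph{Advantage matches hardness.} If there is no advantage at $(c,s)$, then values above $c+\varepsilon$ can be told from values below $s$ in polynomial time, for each $\varepsilon>0$. If there is an advantage, then telling values above $c$ from values below $s$ is NP-hard under the Unique Games Conjecture (Corollary~\ref{cor_complexity}).

\noindent$(ii)$ \emph{The model of entanglement does not matter.} Every pair $(c,s)$ attained with an arbitrary state on an infinite-dimensional space is attained, on another instance, with Pauli measurements on finitely many EPR pairs.

\noindent$(iii)$ \emph{Known integrality gaps become sharp quantum bounds.} For example, the infimum of the ratio between the classical and quantum values of Max-Cut is the Goemans--Williamson constant $0.878\ldots$ (Example~\ref{ex_cut}).
\smallskip

The main step is to construct a unique game whose classical value is close to $0$, and which has a strategy of value close to $1$ in which all measurements around a left vertex commute \emph{exactly} (Theorem~\ref{thm_ug}). Its questions are tuples of commuting Pauli operators. A good classical labelling would correlate with a linear function on many maximal commuting groups, and a trace estimate rules this out. Raghavendra's reduction then transfers the gap to any template.

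The transfer loses an arbitrarily small amount of value. We do not decide whether every promise template that the SDP fails to solve has an advantage with a \emph{perfect} strategy.

\paragraph{Related work}
Without the commutation requirement, SDP solutions can be turned into quantum strategies for two kinds of binary constraints. This is Tsirelson's theorem for XOR games~\cite{Tsi87}, and the theorem of Kempe, Regev, and Toner for unique games of value close to $1$~\cite{KRT10}. The measurements they attach to the two ends of a constraint need not commute, so they do not give quantum assignments. The value with commutation along constraints was studied by Mousavi and Spirig~\cite{MS25}, who proposed quantum versions of the Unique Games Conjecture and derived conditional hardness results from them. Passing locally commuting strategies through classical reductions is also the approach of~\cite{Cia25,CM26} to the quantum chromatic number.

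We use two external theorems: the invariance principle~\cite{MOO10,IM12}, and the expansion theorem of Khot, Minzer, and Safra~\cite{KMS23} in its form for matrices~\cite{BKS19,EKL23}. The reduction in Section~\ref{sec_sdp} is that of~\cite{Rag08}. The stable map of Section~\ref{sec_stable}, with its analysis and the Fourier comparison through which it is used in Section~\ref{sec_ug}, is recalled from OpenAI's 2026 preprint on the Unique Games Conjecture~\cite{OAI26}. We claim no credit for it, and we prove it in full so that nothing here depends on that preprint. What we add is the Pauli construction, which takes the place of the NP-hard outer problem, and the resulting characterisation of quantum advantage.

\section{Preliminaries}
An element drawn from a finite set is uniformly distributed unless we say otherwise. The dual of an $\F_2$-space $V$ is $V^*$. On a finite-dimensional complex Hilbert space $\HH$, we write $\tau=\tr/\dim(\HH)$.

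\subsection{Valued structures}
A \emph{valued structure} $\Y$ over a finite signature consists of a finite non-empty domain $Y$ and a function $R^\Y:Y^{\ar(R)}\to[0,1]$ for each symbol $R$. Relational structures are those whose functions are $\{0,1\}$-valued. A \emph{template} is a pair $(\Y,\Y')$ of valued structures over the same signature. The case $\Y=\Y'$ is that of ordinary Max-CSPs.

An \emph{instance} $\X$ is a finitely supported probability distribution on \emph{constraints} $C=(R,\bx)$, where $\bx$ is a tuple of $\ar(R)$ variables. Only constraints in the support are considered. We let $X_C$ be the set of variables in $C$, and $X$ the union of these sets. The payoff of $a:X_C\to Y$ is $C^\Y(a)=R^\Y(a(\bx))$. The \emph{classical value} is
\[
\val(\X,\Y)=\max_{a:X\to Y}\ \E_C\,C^\Y(a|_{X_C}).
\]

\subsection{Quantum advantage}
A \emph{measurement} is a finite family of orthogonal projectors summing to the identity. A \emph{quantum assignment} for $\X$ and $\Y$ consists of a measurement $(p_{x,y})_{y\in Y}$ for each $x\in X$, all on one Hilbert space $\HH$, such that $p_{x,y}$ and $p_{x',y'}$ commute whenever $x$ and $x'$ share a constraint. These are conditions (Q1) and (Q2) of~\cite{Cia24}. For finite-dimensional $\HH$, the \emph{value} of the assignment is
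\begin{equation}\label{eq_value}
\E_C\sum_{a:X_C\to Y}\tau\Big(\prod_{x\in X_C}p_{x,a(x)}\Big)\,C^\Y(a).
\end{equation}
This is the expected payoff of two players who use the measurements on a maximally entangled state, one of them transposed; their answers always agree. For relational $\Y$, the assignments of value $1$ are the quantum homomorphisms. The \emph{quantum value} $\val_q(\X,\Y)$ is the supremum of~\eqref{eq_value} over all finite-dimensional quantum assignments.

We also let $\val_\infty(\X,\Y)$ be the supremum obtained when $\HH$ is arbitrary and $\tau(\cdot)$ is replaced by $\langle\psi,\cdot\,\psi\rangle$ for any unit vector $\psi$. The trace is a vector state on $\HH\otimes\HH$, so $\val\leq\val_q\leq\val_\infty$.

\begin{defn}
A template $(\Y,\Y')$ \emph{has $(c,s)$-quantum advantage} if some instance $\X$ satisfies $\val_q(\X,\Y)>c$ and $\val(\X,\Y')<s$.
\end{defn}

\subsection{The basic SDP}
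An \emph{SDP solution} consists of a unit vector $\bh_0$ and vectors $\bh_{x,y}$ in a finite-dimensional Euclidean space, and a distribution $\mu_C$ on $Y^{X_C}$ for each constraint $C$. For all $x,x'\in X_C$, possibly equal, and all $y,y'\in Y$, it must satisfy
\begin{equation}\label{eq_sdp}
\langle\bh_{x,y},\bh_0\rangle=\Pr_{a\sim\mu_C}[a(x)=y],\qquad
\langle\bh_{x,y},\bh_{x',y'}\rangle=\Pr_{a\sim\mu_C}[a(x)=y,\ a(x')=y'].
\end{equation}
In particular, the marginal $\mu_x$ of $\mu_C$ at $x$ does not depend on $C$. The value of the solution is $\E_C\,\E_{a\sim\mu_C}C^\Y(a)$, and $\sdp(\X,\Y)$ is the largest such value.

\subsection{Pauli operators}
Index the $n$-fold tensor products of the four Hermitian Pauli matrices as $\sigma_v$, $v\in\F_2^{2n}$, in the usual way. They are orthonormal with respect to $\tau$. If $v$ and $v'$ are orthogonal for the symplectic form, then $\sigma_v$ and $\sigma_{v'}$ commute and $\sigma_v\sigma_{v'}=\pm\sigma_{v+v'}$. Otherwise, they anticommute and $\sigma_v\sigma_{v'}=\pm\mathrm i\,\sigma_{v+v'}$. By a \emph{Pauli operator} we mean one of the operators $\pm\sigma_v$.

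A \emph{context} is a maximal commuting set $G$ of Pauli operators. It is a group isomorphic to $\F_2^{n+1}$, and we treat it as an $\F_2$-space. It contains $J=-\id$. Its joint eigenspaces are one-dimensional and correspond to the $z\in G^*$ with $z(J)=1$; on the eigenspace $z$, the operator $g\in G$ acts as $(-1)^{z(g)}$.

A \emph{Pauli assignment} is a quantum assignment on $(\C^2)^{\otimes n}$ of the following form. Each variable has a set of Pauli operators, its projectors are polynomials in these operators, and the operators of the variables of any one constraint lie in a common context.

\section{Quantum advantage and the SDP}\label{sec_sdp}

The following is our main result.

\begin{thm}\label{thm_main}
For every template $(\Y,\Y')$ and all $c,s\in\R$, the following are equivalent.
\begin{enumerate}
\item[$(1)$] Some $\X$ with $\val(\X,\Y')<s$ has a Pauli assignment for $\Y$ of value greater than $c$.
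\item[$(2)$] $(\Y,\Y')$ has $(c,s)$-quantum advantage.
\item[$(3)$] Some $\X$ with $\val(\X,\Y')<s$ has $\val_\infty(\X,\Y)>c$.
\item[$(4)$] Some $\X$ with $\val(\X,\Y')<s$ has $\sdp(\X,\Y)>c$.
\end{enumerate}
\end{thm}

The implication from $(4)$ to $(1)$ comes from a more precise statement, in which the number of qubits does not depend on the instance.

\begin{thm}\label{thm_lift}
For all $r,q\in\N$ and $\varepsilon>0$ there is $n\in\N$ with the following property. Let $(\Y,\Y')$ be a template with arities at most $r$ and domain sizes at most $q$. For every instance $\X$ there is an instance $\tilde\X$ that has a Pauli assignment for $\Y$ on $n$ qubits of value at least $\sdp(\X,\Y)-\varepsilon$, and satisfies $\val(\tilde\X,\Y')\leq\val(\X,\Y')+\varepsilon$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The implications $(1)\Rightarrow(2)\Rightarrow(3)$ are immediate. For $(3)\Rightarrow(4)$ we use the construction behind the homomorphism $\mathscr Q_\HH\to\mathscr S$ of~\cite{Cia24}. Given a quantum assignment and a unit vector $\psi$, put
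\[
\bh_0=\psi,\qquad \bh_{x,y}=p_{x,y}\psi,\qquad \mu_C(a)=\Big\langle\psi,\prod_{x\in X_C}p_{x,a(x)}\psi\Big\rangle .
\]
Give the real span of these vectors the real part of the inner product. Commutation ensures that each $\mu_C$ is a distribution and that~\eqref{eq_sdp} holds. Hence $\val_\infty\leq\sdp$. Finally, $(4)\Rightarrow(1)$ is Theorem~\ref{thm_lift} with $\varepsilon$ small enough.
\end{proof}

We prove Theorem~\ref{thm_lift} by way of unique games. A \emph{unique game} $\UG$ consists of finite sets $U$ and $W$ of left and right vertices, a finite set $K$ of labels, and a distribution on triples $(u,w,\pi)$, where $u\in U$, $w\in W$, and $\pi$ is a permutation of $K$. Its \emph{classical value} is the maximum of $\Pr[\lambda(u)=\pi(\lambda(w))]$ over all labellings $\lambda:U\sqcup W\to K$.

A \emph{locally commuting strategy} gives each vertex $v$ a measurement $(E_{v,k})_{k\in K}$ on a common finite-dimensional space. For each $u\in U$, the measurements of $u$ and of all its neighbours must commute with one another. The value of the strategy is $\E\sum_k\tau(E_{u,\pi(k)}E_{w,k})$. It is a \emph{Pauli strategy} if the projectors of each vertex are polynomials in a set of Pauli operators, and the sets of each $u\in U$ and its neighbours lie in a common context.

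\begin{thm}\label{thm_ug}
For every $\delta>0$, some unique game has classical value at most $\delta$ and a Pauli strategy of value at least $1-\delta$.
\end{thm}

\begin{prop}\label{prop_compose}
For all $r,q\in\N$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Given $(\Y,\Y')$ and $\X$ as in Theorem~\ref{thm_lift} and a unique game $\UG$, there is an instance $\tilde\X$ such that:
\begin{enumerate}
\item[$(a)$] a locally commuting strategy for $\UG$ of value at least $1-\delta$ gives a quantum assignment for $\tilde\X$ and $\Y$, on the same space, of value at least $\sdp(\X,\Y)-\varepsilon$, and a Pauli strategy gives a Pauli assignment;
\item[$(b)$] if $\UG$ has classical value at most $\delta$, then $\val(\tilde\X,\Y')\leq\val(\X,\Y')+\varepsilon$.
\end{enumerate}
\end{prop}

Together, these two statements prove Theorem~\ref{thm_lift}. Theorem~\ref{thm_ug} occupies Sections~\ref{sec_pauli}--\ref{sec_ug}. In the rest of this section we prove Proposition~\ref{prop_compose}, for which we need some Fourier analysis.

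Let $(\Omega,\mu)$ be a finite probability space, and let $L^2_0(\mu)$ be its space of real functions with mean zero. Each $P:\Omega^K\to\R^m$ has an orthogonal decomposition $P=\sum_{T\subseteq K}P_T$, where the components of $P_T$ are linear combinations of products $\prod_{k\in T}\varphi_k(\omega_k)$ with $\varphi_k\in L^2_0(\mu)$. Put
\[
P^{\leq D}=\sum_{|T|\leq D}P_T,\qquad \Inf_k(P)=\sum_{T\ni k}\|P_T\|_2^2 .
\]
A \emph{Gaussian model} for $\mu$ is a linear isometry $\iota$ from $L_0^2(\mu)$ into a space of centred, jointly Gaussian random variables. Given independent copies $(\iota_k)_{k\in K}$, we obtain a random vector $P^\iota$ by replacing each factor $\varphi_k(\omega_k)$ by $\iota_k(\varphi_k)$.

\begin{thm}[Invariance principle~\cite{MOO10,IM12}]\label{thm_invariance}
For all $\alpha,\eta,L>0$ and $D,m\in\N$ there is $\kappa\in(0,1)$ such that the following holds. Suppose that every atom of $\mu$ has mass at least $\alpha$. Let $P=P^{\leq D}$ have at most $m$ components, each with $L^2$-norm at most $1$ and all influences at most $\kappa$. Then $|\E\,\Psi(P)-\E\,\Psi(P^\iota)|\leq\eta$ for every real $L$-Lipschitz function $\Psi$.
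\end{thm}

\begin{proof}[Proof of Proposition~\ref{prop_compose}]
Assume $\varepsilon<1$ and put $\eta=\varepsilon/(2r+2)$. Choose $D$ with $r\sqrt q\,(1-\eta)^D\leq\eta$. Take $\kappa$ from Theorem~\ref{thm_invariance} with $\alpha=\eta q^{-r}$, $L=\sqrt{qr}$, and $m=qr$, and put $\delta=\eta\kappa^2/(4D)$.

Take an optimal SDP solution and mix it, with weight $\eta$, with the solution given by a uniformly random assignment. On vectors, this is a direct sum with coefficients $\sqrt{1-\eta}$ and $\sqrt\eta$. We obtain a solution $(\bh,\mu)$ of value at least $\sdp(\X,\Y)-\eta$ in which all atoms of all $\mu_C$ have mass at least $\alpha$.

The variables of $\tilde\X$ are triples $(x,w,\omega)\in X\times W\times Y^K$. A constraint is drawn as follows.
\begin{enumerate}
\item Draw $C=(R,\bx)$ from $\X$, and draw $u$ from the left marginal of $\UG$.
\item Draw $a_k\sim\mu_C$ independently for $k\in K$, and put $\omega^x=(a_k(x))_{k\in K}$ for $x\in X_C$.
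\item Independently for each $x\in X_C$, draw $(w_x,\pi_x)$ from $\UG$ conditioned on $u$. Form $\tilde\omega^x$ from $\omega^x$ by resampling each coordinate from $\mu_x$, independently with probability $\eta$.
\item Output $C$ with each variable $x$ replaced by $(x,w_x,\tilde\omega^x\circ\pi_x)$.
\end{enumerate}

\emph{Part $(a)$.} Put $p_{(x,w,\omega),y}=\sum_{k:\,\omega_k=y}E_{w,k}$. All $w_x$ in a constraint are neighbours of one $u$. So this is a quantum assignment, and it is a Pauli assignment if the strategy is a Pauli strategy.

Given $C$, $u$, and the pairs $(w_x,\pi_x)$, the trace defines a joint distribution for the outcomes $k_u$ and $k_{w_x}$ of the commuting measurements at these vertices. It does not depend on the $a_k$ or on the resampling. The value assigned in place of $x$ is the coordinate $\pi_x(k_{w_x})$ of $\tilde\omega^x$. Except with overall probability $r\delta+r\eta$, all these coordinates equal $k_u$ and none of them was resampled. The local assignment is then $a_{k_u}$, whose unconditional law given $C$ is $\mu_C$. So the value is at least $\sdp(\X,\Y)-\eta-r\delta-r\eta\geq\sdp(\X,\Y)-\varepsilon$.

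\emph{Part $(b)$.} Fix a map $X\times W\times Y^K\to Y'$. Identifying $Y'$ with the vertices of the probability simplex $\Delta\subseteq\R^{Y'}$, view it as a family of functions $F_{x,w}:Y^K\to\Delta$. Functions with index $x$ are decomposed with respect to $\mu_x$. Put
\[
F_{x,u}(\omega)=\E_{(w,\pi)\mid u}\,F_{x,w}(\omega\circ\pi),\qquad
N_{x,u}=\sum_T(1-\eta)^{|T|}(F_{x,u})_T,\qquad P_{x,u}=N_{x,u}^{\leq D}.
\]
Thus $N_{x,u}$ is the average of $F_{x,u}$ over the resampling, and it takes values in $\Delta$.

For $z=(z_x)_{x\in X_C}$ with $z_x\in\R^{Y'}$, let $\Psi_C(z)\in[0,1]$ be the expectation of $C^{\Y'}$ when each $x$ is drawn independently from the point of $\Delta$ nearest to $z_x$. We have
\[
|\Psi_C(z)-\Psi_C(z')|\leq\sqrt q\sum_{x\in X_C}\|z_x-z'_x\|\leq\sqrt{qr}\,\|z-z'\|.
\]
By the independence in step 3, the value of our map on $\tilde\X$ is $\E\,\Psi_C((N_{x,u}(\omega^x))_{x\in X_C})$. Since $\|N_{x,u}-P_{x,u}\|_2\leq(1-\eta)^D$, this is at most
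\begin{equation}\label{eq_truncated}
\E\,\Psi_C\big((P_{x,u}(\omega^x))_{x\in X_C}\big)+\eta .
\end{equation}

Call $u$ \emph{influential for $x$} if $\Inf_k(P_{x,u})>\kappa$ for some $k$. We claim that, for each fixed $x$, this has probability at most $\eta$. For such $u$ and $k$, convexity gives
\[
\kappa<\Inf_k(F_{x,u}^{\leq D})\leq\E_{(w,\pi)\mid u}\Inf_{\pi^{-1}(k)}(F_{x,w}^{\leq D}).
\]
Influences are at most $1$. So, with probability at least $\kappa/2$, the label $\pi^{-1}(k)$ lies in the list $\{k':\Inf_{k'}(F_{x,w}^{\leq D})\geq\kappa/2\}$, which has at most $2D/\kappa$ elements. Label each influential $u$ by such a $k$, and each $w$ by a random element of its list if the list is non-empty. This labelling has expected value at least $\kappa^2/(4D)$ times the probability that $u$ is influential. As the classical value is at most $\delta$, the claim follows.

Let $\mathbf g_k$, $k\in K$, be independent standard Gaussian vectors in the space of the SDP solution. For $x\in X$ and $\varphi\in L_0^2(\mu_x)$, put $\iota^x_k(\varphi)=\langle\mathbf g_k,\sum_y\varphi(y)\bh_{x,y}\rangle$. For $x,x'\in X_C$, equation~\eqref{eq_sdp} gives
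\[
\E\,\iota_k^x(\varphi)\,\iota_k^{x'}(\varphi')=\E_{a\sim\mu_C}\,\varphi(a(x))\,\varphi'(a(x')).
\]
So the maps $\iota^x$, $x\in X_C$, have the same joint law as the restrictions of one Gaussian model for $\mu_C$. Theorem~\ref{thm_invariance} applies whenever $u$ is influential for no $x\in X_C$. Therefore~\eqref{eq_truncated} is at most
\[
\E_{u,\mathbf g}\,\E_C\,\Psi_C\big((P_{x,u}^{\iota^x})_{x\in X_C}\big)+(r+2)\eta .
\]
For fixed $u$ and $\mathbf g$, the vector $P_{x,u}^{\iota^x}$ depends on $x$ but not on $C$. The inner expectation is thus the expected value of a random assignment $X\to Y'$, and it is at most $\val(\X,\Y')$.
\end{proof}

\section{Pauli operators and linear functions}\label{sec_pauli}

The Mermin--Peres square shows that no choice of signs for the Pauli operators respects all products of commuting pairs. We need the stronger fact that every choice of signs is asymptotically uncorrelated with these products; see~\cite{Cab10} for inequalities of this kind. Call a function $\varphi$ of a Pauli operator \emph{odd} if $\varphi(-g)=-\varphi(g)$.

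\begin{lem}\label{lem_trace}
Fix $t\geq0$. Draw a context $G$ on $n$ qubits, and draw $h=(h_1,\dots,h_t)$, $g_1$, and $g_2$ independently from $G$. For each $h$, let $\varphi^h_1,\varphi^h_2,\varphi^h_3$ be odd $\{\pm1\}$-valued functions on the Pauli operators commuting with $h_1,\dots,h_t$. Then
\[
\big|\E\,\varphi^h_1(g_1)\,\varphi^h_2(g_2)\,\varphi^h_3(g_1g_2)\big|=O_t(2^{-n/2}).
\]
\end{lem}
\begin{proof}
The signs of the $t+2$ operators are uniform and independent of their indices in $\F_2^{2n}$. By oddness, the signs of $g_1$ and $g_2$ do not affect the product. The indices are linearly independent with probability $1-O_t(2^{-n})$. Conditioned on this, they are uniform among linearly independent, pairwise orthogonal tuples, because the symplectic group is transitive on such tuples by Witt's theorem.

Fix $h$ with linearly independent indices, let $I$ be their span, and let $Z=I^\perp$. Then $|Z|=2^{2n-t}$. At least $|Z|^2/2$ pairs in $Z^2$ are orthogonal, and at most $3\cdot2^t|Z|$ pairs are dependent modulo $I$. Up to an error $O_t(2^{-n})$, we may thus take $(g_1,g_2)=(\sigma_v,\sigma_{v'})$ for a uniform orthogonal pair $(v,v')\in Z^2$.

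Put $A_i=\sum_{v\in Z}\varphi^h_i(\sigma_v)\sigma_v$. In the expansion of $\tau(A_1A_2A_3)$, only triples of indices $(v,v',v+v')$ contribute, and their contribution is imaginary unless $v\perp v'$. As $\varphi_3^h$ is odd,
\[
\operatorname{Re}\tau(A_1A_2A_3)=\sum_{v,v'\in Z,\ v\perp v'}\varphi^h_1(\sigma_v)\,\varphi^h_2(\sigma_{v'})\,\varphi^h_3(\sigma_v\sigma_{v'}).
\]
Each $A_i$ has Frobenius norm $(2^n|Z|)^{1/2}$, so $|\tau(A_1A_2A_3)|\leq2^{n/2}|Z|^{3/2}$. Dividing by $|Z|^2/2$ gives the bound $2\cdot2^{(t-n)/2}$.
\end{proof}

Let $K\leq V$ be finite $\F_2$-spaces. For a context $G$, identify $V\otimes G$ with $\Hom(V^*,G)$. Let $\Obs$ be the union of these sets of maps over all contexts. In a basis of $V$, an element of $\Obs$ is just a tuple of $\dim V$ commuting Pauli operators. It does not record the context from which it was drawn, and this is what will allow us to use Lemma~\ref{lem_trace}.

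The group $K$ acts freely on $\Obs$ by the sign changes $M\mapsto M+k\otimes J$. Call $F:\Obs\to K$ \emph{folded} if $F(M+k\otimes J)=F(M)+k$ for all $M$ and $k$.

\begin{prop}\label{prop_rank_one}
For every $\zeta>0$ there is $\ell_0$ such that the following holds whenever $\dim K\geq\ell_0$ and $n$ is large enough in terms of $\zeta$ and $\dim V$. Every folded $F:\Obs\to K$ satisfies
\[
\Pr[F(M+e\otimes g)=F(M)]\leq\zeta,
\]
where $G$ is a random context and $M\in V\otimes G$, $e\in K$, $g\in G$ are drawn independently.
\end{prop}

The proof uses the following description of sets of matrices that do not expand.

\begin{thm}[\cite{KMS23,BKS19,EKL23}]\label{thm_expansion}
For every $\xi>0$ there are $b\in\N$ and $\alpha>0$ such that the following holds for $\F_2$-spaces $K$ and $G$, with $\dim K$ large enough and $\dim G$ large enough in terms of $\dim K$. Let $A\subseteq K\otimes G$ be non-empty, and suppose that $\Pr[N+e\otimes g\in A]\geq\xi$ for independent $N\in A$, $e\in K$, $g\in G$. Then there are subspaces $K_0\leq K$ and $G_0\leq G$ of codimension at most $b$ such that $A$ has density at least $\alpha$ in some coset of $K_0\otimes G_0$.
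\end{thm}

\begin{proof}[Proof of Proposition~\ref{prop_rank_one}]
Take $b$ and $\alpha$ from Theorem~\ref{thm_expansion} for $\xi=\zeta/2$. Let $\ell=\dim K$ be large enough for that theorem and for $2^{b-\ell}\leq\alpha/2$. Put $\beta=\alpha2^{-b\ell-1}$, and put $\chi_\gamma=(-1)^{\gamma\circ F}$ for $\gamma\in K^*$.

Let $K_0\leq K$ have codimension at most $b$. Call a coset $Z$ of $K_0\otimes G$ in $V\otimes G$ \emph{structured} if, for some $\gamma$ not vanishing on $K_0$, the function $\chi_\gamma|_Z$ has a Fourier coefficient of absolute value at least $\beta$. Let $B_G\subseteq V\otimes G$ be the union of all structured cosets, for all such $K_0$.

We first show that $\Pr[M\in B_G]\to0$ as $n\to\infty$, uniformly in $F$. Fix $K_0$, and fix $\gamma$ not vanishing on $K_0$. The sum of the fourth powers of the Fourier coefficients of $\chi_\gamma|_Z$, averaged over $G$ and $Z$, equals
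\begin{equation}\label{eq_u2}
\E\,\chi_\gamma(M_1)\,\chi_\gamma(M_2)\,\chi_\gamma(M_3)\,\chi_\gamma(M_1+M_2+M_3),
\end{equation}
where $M_1,M_2,M_3$ are drawn independently from $Z$. Choose a basis of $V$ that begins with a basis of $K_0$ and whose first vector $k_1$ has $\gamma(k_1)=1$. By folding, $\chi_\gamma$ is odd in the first entry of its argument. The three tuples $M_i$ share their entries outside $K_0$. Apart from this, their entries are independent elements of $G$.

Let $g_1$ and $g_2$ be the first entries of $M_1$ and $M_2$, and let $h$ list the remaining independent entries. The product in~\eqref{eq_u2} has the form $\varphi_1^h(g_1)\varphi_2^h(g_2)\varphi_3^h(g_1g_2)$, where the factor $\chi_\gamma(M_3)$ is absorbed into $\varphi_1^h$. These functions are odd and do not depend on $G$. By Lemma~\ref{lem_trace}, \eqref{eq_u2} is $O_{\dim V}(2^{-n/2})$. Markov's inequality at the threshold $\beta^4$ and a union bound over $(K_0,\gamma)$ give the claim.

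Now fix $G$, a coset of $K\otimes G$ in $V\otimes G$, and $k\in K$. Let $A$ be the set of points of this coset that lie outside $B_G$ and are mapped to $k$ by $F$. Suppose that $A$ has density at least $\alpha$ in a coset $Z_0$ of some $K_0\otimes G_0$ as in Theorem~\ref{thm_expansion}. Then
\[
\alpha\leq\Pr_{M\in Z_0}[F(M)=k]=2^{-\ell}\sum_{\gamma\in K^*}(-1)^{\gamma(k)}\,\E_{Z_0}\chi_\gamma .
\]
At most $2^b$ functionals vanish on $K_0$, and together they contribute at most $\alpha/2$. Hence $|\E_{Z_0}\chi_\gamma|\geq\alpha/2$ for some other $\gamma$. Let $Z$ be the coset of $K_0\otimes G$ containing $Z_0$. Since $Z_0$ has codimension at most $b\ell$ in $Z$, this average is a signed sum of at most $2^{b\ell}$ Fourier coefficients of $\chi_\gamma|_Z$. So $Z$ is structured and $Z_0\subseteq B_G$, which contradicts $A\cap Z_0\neq\emptyset$.

By Theorem~\ref{thm_expansion}, a step from a random point of any non-empty such $A$ stays in $A$ with probability less than $\zeta/2$. Both $M$ and $M+e\otimes g$ are uniform in $V\otimes G$. The probability in the statement is therefore at most $\zeta/2+2\Pr[M\in B_G]$, which is at most $\zeta$ for large $n$.
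\end{proof}

\section{A stable non-linear map}\label{sec_stable}

The step $M\mapsto M+e\otimes g$ defeats every folded function, but it also changes the outcome of measuring $M$ about half of the time. To protect the quantum players, we pass the outcome through a non-linear map that rarely notices the change. The construction is the one recalled from~\cite{OAI26}.

\begin{prop}\label{prop_stable}
For every $\eta\in(0,1)$ there is $\rho\in\N$ with the following property. There are finite $\F_2$-spaces $K\leq V$ with $\dim K$ arbitrarily large, a map $f:V\to K$, and a distribution $\nu$ on $V$ such that:
\begin{enumerate}
\item[$(\mathrm S1)$] $f(v+k)=f(v)+k$ for all $v\in V$ and $k\in K$;
\item[$(\mathrm S2)$] $\Pr[f(v+e)\neq f(v)]\leq\eta$ for independent $v\in V$ and $e\sim\nu$;
\item[$(\mathrm S3)$] if the restriction to $K$ of a subspace $S\leq V^*$ has dimension at least $\rho$, then $S$ annihilates $e\sim\nu$ with probability at most $\eta$.
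\end{enumerate}
\end{prop}

Let $\F$ be the field with $2^d$ elements. Put $K=\F^3$ and $B=\F^3\times\F^3$, and let $x\cdot y$ and $x\times y$ be the usual dot and cross products on $\F^3$. A \emph{line} is a one-dimensional $\F$-subspace of $\F^3$. There are $1/\theta$ lines, where $\theta=(|\F|^2+|\F|+1)^{-1}$. Define
\[
Q(x)=(x_2x_3,\,x_1x_3,\,x_1x_2),\qquad \Phi:B\to K,\quad\Phi(x,y)=y+Q(x).
\]
We have $Q(x+a)=Q(x)+Q(a)+x\times a$. In particular, $Q$ is additive on each line $\Lambda$, so
\[
U_\Lambda=\{(a,\,Q(a)+w):a\in\Lambda,\ w\in\Lambda^\perp\}
\]
is an $\F_2$-subspace of $B$ of size $|K|$. These subspaces span $B$.

\begin{lem}\label{lem_block}
Let $\Lambda$ be a line. For independent $z\in B$ and $z'\in U_\Lambda\setminus\{0\}$, we have $\Pr[\Phi(z+z')=\Phi(z)]=\theta$.
\end{lem}
\begin{proof}
For $z=(x,y)$ and $z'=(a,Q(a)+w)$, the difference of the two values is $w+x\times a$. It is non-zero if $a=0$. If $a\neq0$, then $x\times a$ is uniform on $\Lambda^\perp$. So the probability is $\frac{|\F|^3-|\F|^2}{|\F|^3-1}\,|\F|^{-2}=\theta$.
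\end{proof}

Let $\Tr:\F\to\F_2$ be the field trace, and identify $\gamma\in\F^3$ with the functional $\Tr(\gamma\cdot{})$ on $K$. Suppose that $\gamma\neq0$ and that $(x,y)\mapsto\Tr(\gamma'\cdot x+\gamma\cdot y)$ vanishes on $U_\Lambda$. Taking $a=0$ shows that $\gamma\in\Lambda$. Taking $a=t\gamma$ and $w=0$ gives $\Tr(t\,\gamma'\cdot\gamma+t^2\gamma_1\gamma_2\gamma_3)=0$ for all $t\in\F$. The trace is invariant under squaring, so
\begin{equation}\label{eq_aligned}
\Lambda=\F\gamma\qquad\text{and}\qquad(\gamma'\cdot\gamma)^2=\gamma_1\gamma_2\gamma_3 .
\end{equation}
Call an $\F_2$-subspace $\Gamma\leq\F^3$ of dimension $m$ \emph{generic} if
\begin{itemize}
\item distinct non-zero elements of $\Gamma$ span distinct lines, and
\item for each $\F_2$-linear $\varphi:\Gamma\to\F^3$, at most $3m$ non-zero $\gamma\in\Gamma$ satisfy $(\varphi(\gamma)\cdot\gamma)^2=\gamma_1\gamma_2\gamma_3$.
\end{itemize}
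The next lemma is proved in Appendix~\ref{app_omitted}.

\begin{lem}\label{lem_generic}
For fixed $m$, a random $m$-dimensional $\F_2$-subspace of $\F^3$ is generic with probability tending to $1$ as $d\to\infty$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop_stable}]
Let $H(m)=\sum_{i=1}^m1/i$. Choose $\rho_0$ with $2^{-\rho_0}\leq\eta/2$, and then $\rho>\rho_0$ with
\begin{equation}\label{eq_rho}
1+4\ln(1/\eta)\leq\tfrac\eta2\,\big(H(\rho)-H(\rho_0)\big).
\end{equation}
Take any $d$ so large that $\theta$, and the failure probability in Lemma~\ref{lem_generic} for each $m\leq\rho$, are at most $(2^\rho H(\rho))^{-1}$. Put $T=\lceil\theta^{-1}\ln(1/\eta)\rceil$.

\emph{Construction.} Let $\Inj$ be the set of all $\F_2$-linear isomorphisms from $K$ onto one of the spaces $U_\Lambda$. Drawing $j\in\Inj$ amounts to drawing a line $\Lambda$ and then an isomorphism onto $U_\Lambda$. Let $V_0=K$, let $f_0=\id$, and let $\nu_0$ be uniform. Define
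\[
V_{t+1}=V_t^{\Inj},\qquad f_{t+1}(v)=\Phi\Big(\sum_{j\in\Inj}j(f_t(v_j))\Big).
\]
To sample $\nu_{t+1}$, place a sample of $\nu_t$ in a random coordinate and zero in the others.

We also define subspaces $R_t\leq V_t$ and linear surjections $\lambda_t:R_t\to K$, starting from $R_0=K$ and $\lambda_0=\id$. The map
\[
\Sigma_t:R_t^{\Inj}\to B,\qquad \Sigma_t(x)=\sum_{j\in\Inj}j(\lambda_t(x_j))
\]
is surjective. Put $R_{t+1}=\Sigma_t^{-1}(\{0\}\times K)$, and define $\lambda_{t+1}$ by $\Sigma_t(x)=(0,\lambda_{t+1}(x))$. By induction,
\begin{equation}\label{eq_shift}
f_t(v+x)=f_t(v)+\lambda_t(x)\qquad(v\in V_t,\ x\in R_t).
\end{equation}
Let $V=V_T/\ker\lambda_T$, and identify $K$ with $R_T/\ker\lambda_T$ through $\lambda_T$. By~\eqref{eq_shift}, $f_T$ induces a map $f$ satisfying $(\mathrm S1)$. Let $\nu$ be the image of $\nu_T$.

\emph{Proof of $(\mathrm S2)$.} Let $p_t$ be the probability that adding a sample of $\nu_t$ changes $f_t$ at a random point. At level $t+1$, let $j$ be the perturbed coordinate, with image $U_\Lambda$, and let $k\in K$ be the resulting change in $f_t(v_j)$. Then $k$ is independent of $j$. So, given $\Lambda$ and $k\neq0$, the vector $j(k)$ is uniform in $U_\Lambda\setminus\{0\}$.

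By~\eqref{eq_shift}, each $f_t(v_{j'})$ is uniform in $K$. The images of the maps $j'\neq j$ still span $B$, since each $U_\Lambda$ is the image of several maps. Hence the argument of $\Phi$ is uniform in $B$ and independent of $(j,k)$. Lemma~\ref{lem_block} gives $p_{t+1}=(1-\theta)p_t$, and so $p_T\leq\eta$.

\emph{Proof of $(\mathrm S3)$.} Call $s\in V_t^*$ \emph{admissible} if it vanishes on $\ker\lambda_t$. In that case, $s|_{R_t}=\bar s\circ\lambda_t$ for a unique $\bar s\in K^*$. An admissible $s\in V_{t+1}^*$ vanishes on $\ker\Sigma_t=\ker\lambda_{t+1}$. So its restriction to $R_t^{\Inj}$ equals $\tilde s\circ\Sigma_t$ for a unique $\tilde s\in B^*$, and $\tilde s(0,k)=\bar s(k)$. It follows that the restriction $s_j$ of $s$ to coordinate $j$ is admissible, with $\overline{s_j}=\tilde s\circ j$.

A sample of $\nu_T$ is given by $T$ independent choices from $\Inj$, which select a copy of $V_0$ in $V_T$, and by a random element of that copy. Along these choices, we define spaces $S_t\leq V_t^*$ of admissible functionals on which $s\mapsto\bar s$ is injective. Let $S_T$ be a $\rho$-dimensional subspace of $S$ with this property. Given $S_{t+1}$ and the next choice $j$, let $S_t$ be a subspace of $\{s_j:s\in S_{t+1}\}$, selected by a fixed rule, that $s\mapsto\bar s$ maps bijectively onto $\{\tilde s\circ j:s\in S_{t+1}\}$. Write $\Gamma_t=\{\bar s:s\in S_t\}$ and $m_t=\dim\Gamma_t$. Every member of $S_0$ is a restriction of a member of $S$. So the probability in $(\mathrm S3)$ is at most $\E\,2^{-m_0}$.

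Consider the step from $t+1$ to $t$, and let $U_\Lambda$ be the image of $j$. The functionals $\tilde s$, $s\in S_{t+1}$, have the form $(x,y)\mapsto\Tr(\varphi(\gamma)\cdot x+\gamma\cdot y)$ with $\gamma\in\Gamma_{t+1}$, for an $\F_2$-linear map $\varphi$ that is determined before $j$ is drawn. The loss $m_{t+1}-m_t$ is the dimension of the space of those that vanish on $U_\Lambda$. By~\eqref{eq_aligned}, given the earlier choices:
\begin{itemize}
\item a loss occurs with probability at most $2^\rho\theta$, so the expected decrease of $H$ is at most $2^\rho H(\rho)\theta$;
\item if $\Gamma_{t+1}$ is generic, the loss is at most $1$ and occurs with probability at most $3m_{t+1}\theta$, so the expected decrease of $H$ is at most $3\theta$.
\end{itemize}
Given $\Lambda$ and the earlier choices, $j$ is a uniform isomorphism onto $U_\Lambda$. So for $t<T$ the space $\Gamma_t$ is uniform given its dimension. By the choice of $d$, the expected decrease of $H$ is at most $1$ in the first step and at most $4\theta$ in each later step. Hence $\E[H(\rho)-H(m_0)]\leq1+4\ln(1/\eta)$. Markov's inequality and~\eqref{eq_rho} give $\Pr[m_0\leq\rho_0]\leq\eta/2$. Therefore $\E\,2^{-m_0}\leq\eta$.
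\end{proof}

\section{Quantum advantage for unique games}\label{sec_ug}

We now combine the two preceding sections.

\begin{proof}[Proof of Theorem~\ref{thm_ug}]
Assume $\delta<1$ and put $\eta=\delta^2/2$. Take $\rho$ from Proposition~\ref{prop_stable}, put $\zeta=\eta2^{-\rho}$, and take $\ell_0$ from Proposition~\ref{prop_rank_one}. Choose $K$, $V$, $f$, $\nu$ as in Proposition~\ref{prop_stable} with $\dim K\geq\ell_0$. Finally, choose $n$ large enough for Proposition~\ref{prop_rank_one}.

\emph{The game.} The label set is $K$. The left vertices are the pairs $(G,M)$, where $G$ is a context and $M\in V\otimes G$. The right vertices are representatives of the $K$-orbits on $\Obs$. Thus each $M\in\Obs$ can be written uniquely as $\overline M+k_M\otimes J$ with $\overline M$ a right vertex. Draw $G$, and then draw $M\in V\otimes G$, $e\sim\nu$, and $g\in G$ independently. Put $M'=M+e\otimes g$ and output
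\[
\big((G,M),\ \overline{M'},\ k\mapsto k+k_{M'}\big).
\]

\emph{The strategy.} Each $M\in\Obs$ has a joint spectral measurement $(\Pi_{M,v})_{v\in V}$, determined by $M(s)=\sum_v(-1)^{s(v)}\Pi_{M,v}$ for $s\in V^*$. A vertex $(G,M)$ or $M$ performs this measurement and applies $f$ to the outcome. All neighbours of $(G,M)$ lie in $V\otimes G$, so this is a Pauli strategy.

On the joint eigenspace $z$ of $G$, the outcome of $M$ is $v=(\id\otimes z)(M)$, and that of $\overline{M'}$ is $v+z(g)e+k_{M'}$. By $(\mathrm S1)$, the constraint holds exactly when $f(v)=f(v+z(g)e)$. For fixed $G$ and $z$, the vector $v$ is uniform in $V$ and independent of $(e,g)$, because $z\neq0$. By $(\mathrm S2)$, the strategy has value at least $1-\eta\geq1-\delta$.

\emph{The classical value.} A labelling $\lambda$ defines a folded function $F(M)=\lambda(\overline M)+k_M$. Fix $G$. Let $1_k$ be the indicator of $F=k$ on $V\otimes G$, and define $(\mathsf A\varphi)(M)=\E_{e\sim\nu,\,g\in G}\,\varphi(M+e\otimes g)$. The characters of $V\otimes G$ correspond to the bilinear forms $\Theta:V\times G\to\F_2$. They are eigenfunctions of $\mathsf A$, with eigenvalues
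\[
a(\Theta)=\E_{e\sim\nu,\,g\in G}(-1)^{\Theta(e,g)}=\Pr_{e\sim\nu}[\Theta(e,\cdot)=0].
\]
By Parseval's identity, $w_G(\Theta)=\sum_k\widehat{1_k}(\Theta)^2$ is a probability distribution on these forms. The value of $\lambda$ is at most $\E_{G,M}\max_k(\mathsf A1_k)(M)$. So its square is at most
\begin{equation}\label{eq_spectral}
\E_G\sum_k\|\mathsf A1_k\|_2^2=\E_G\sum_\Theta w_G(\Theta)\,a(\Theta)^2 .
\end{equation}

Let $\rk\Theta$ be the rank of the restriction of $\Theta$ to $K\times G$. If $\rk\Theta\geq\rho$, then $(\mathrm S3)$ applied to $S=\{\Theta(\cdot,g):g\in G\}$ gives $a(\Theta)\leq\eta$. To bound the weight of the other forms, draw $e$ uniformly from $K$ instead of from $\nu$. The eigenvalues then become $2^{-\rk\Theta}$, and Proposition~\ref{prop_rank_one} gives
\[
\E_G\sum_\Theta w_G(\Theta)\,2^{-\rk\Theta}=\Pr[F(M+e\otimes g)=F(M)]\leq\zeta .
\]
So the forms with $\rk\Theta<\rho$ have expected total weight at most $2^\rho\zeta=\eta$. Hence~\eqref{eq_spectral} is at most $\eta^2+\eta\leq\delta^2$.
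\end{proof}

This completes the proofs of Theorems~\ref{thm_lift} and~\ref{thm_main}, which use no complexity assumption.

\section{Quantum advantage and approximability}

Let $(\Y,\Y')$ have rational payoffs. The problem $\Gap(c,s)$ takes an instance $\X$ with rational weights, and asks us to accept if $\val(\X,\Y)>c$ and to reject if $\val(\X,\Y')<s$. We consider it only when these two cases are disjoint; for $\Y=\Y'$, this holds whenever $s\leq c$. The Unique Games Conjecture~\cite{Khot02} states that, for each $\delta\in(0,1/2)$, there is a label set over which it is NP-hard to tell games of classical value at least $1-\delta$ from games of classical value at most $\delta$. We use it only as a hypothesis.

\begin{cor}\label{cor_complexity}
Let $(\Y,\Y')$, $c$, and $s$ be as above.
\begin{enumerate}
\item[$(1)$] If $(\Y,\Y')$ has no $(c,s)$-quantum advantage, then $\Gap(c+\varepsilon,s)$ is in $\operatorname{P}$ for every $\varepsilon>0$.
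\item[$(2)$] If $(\Y,\Y')$ has $(c,s)$-quantum advantage and the Unique Games Conjecture holds, then $\Gap(c,s)$ is $\operatorname{NP}$-hard.
\end{enumerate}
\end{cor}
\begin{proof}
In case $(1)$, Theorem~\ref{thm_main} shows that instances to be rejected have SDP value at most $c$. Instances to be accepted have SDP value above $c+\varepsilon$. The SDP value can be approximated to any fixed additive error in polynomial time; see~\cite{Rag08}.

In case $(2)$, fix $\X$ with $\sdp(\X,\Y)>c$ and $\val(\X,\Y')<s$, and apply Proposition~\ref{prop_compose} with a small $\varepsilon$. A labelling is a locally commuting strategy in dimension one, and a quantum assignment in dimension one is classical. So $\UG\mapsto\tilde\X$ maps the two cases of the conjecture to the two cases of $\Gap(c,s)$. For a fixed label set, the construction uses finitely many distributions other than that of $\UG$. Replacing them by close rational distributions preserves the strict inequalities, and makes the map computable in polynomial time.
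\end{proof}

Part $(1)$ is a quantitative counterpart, for promise templates as well, of the implication in~\cite{Cia24} from intractability to quantum advantage. Part $(2)$ is a conditional converse. For perfect strategies there is no such converse unless $\operatorname{P}=\operatorname{NP}$, because of linear equations.

Theorem~\ref{thm_main} also identifies the largest multiplicative advantage.

\begin{cor}\label{cor_ratio}
For every valued structure $\Y$,
\[
\inf_\X\frac{\val(\X,\Y)}{\val_q(\X,\Y)}=\inf_\X\frac{\val(\X,\Y)}{\sdp(\X,\Y)},
\]
where each infimum ranges over the instances with a positive denominator.
\end{cor}
\begin{proof}
The left side is at least the right side because $\val_q\leq\sdp$. For the reverse inequality, apply Theorem~\ref{thm_lift} to each $\X$ and let $\varepsilon\to0$.
\end{proof}

\begin{example}[Max-Cut]\label{ex_cut}
The graph $\mathbf K_2$ has no advantage with perfect strategies~\cite{MR16,Cia24}. Its basic SDP is the Goemans--Williamson relaxation, whose integrality ratio is
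\[
\min_{0<\vartheta\leq\pi}\frac{2\vartheta}{\pi(1-\cos\vartheta)}=0.878\ldots
\]
by~\cite{GW95,FS02}. By Corollary~\ref{cor_ratio}, this is also the infimum, over weighted graphs, of the maximum cut divided by the value attainable with $\pm1$-valued observables that commute along the edges.
\end{example}

\begin{example}[Linear equations]
Let $p$ be an odd prime, and let $\Y$ have the relations $y_1+y_2+y_3=b$ for $b\in\mathbb Z_p$. There is no advantage with perfect strategies on qubits: a quantum homomorphism in dimension $2^n$ gives the classical solution $x\mapsto2^{-n}\sum_yy\operatorname{rank}(p_{x,y})$; see~\cite{Fre26}. Now impose all $p$ equations, with equal weights, on the same three variables. The classical value is $1/p$. The SDP value is $1$, since the uniform distribution on each relation is pairwise independent. By Theorem~\ref{thm_lift}, for each $\varepsilon>0$ some linear system modulo $p$ has classical value at most $1/p+\varepsilon$ and a Pauli assignment on qubits of value at least $1-\varepsilon$.
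\end{example}

{\small
\begin{thebibliography}{99}
\bibitem{ABSZ17} S.~Abramsky, R.~S. Barbosa, N.~de~Silva, and O.~Zapata. The quantum monad on relational structures. \emph{MFCS}, 2017.
\bibitem{BKS19} B.~Barak, P.~K. Kothari, and D.~Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. \emph{ITCS}, 2019.
\bibitem{BGS23} J.~Brakensiek, V.~Guruswami, and S.~Sandeep. SDPs and robust satisfiability of promise CSP. \emph{STOC}, 2023.
\bibitem{BZ25} A.~A. Bulatov and S.~\v{Z}ivn\'y. Satisfiability of commutative vs.\ non-commutative CSPs. \emph{ICALP}, 2025.
\bibitem{Cab10} A.~Cabello. Proposed test of macroscopic quantum contextuality. \emph{Phys. Rev. A} 82, 2010.
\bibitem{Cia24} L.~Ciardo. Quantum advantage and CSP complexity. \emph{LICS}, 2024.
\bibitem{Cia25} L.~Ciardo. On the quantum chromatic gap. Preprint, 2025.
\bibitem{Cia26} L.~Ciardo. Linear equations mod $n$ are pseudo-telepathic. arXiv:2609.14632, 2026.
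\bibitem{CM26} L.~Ciardo and A.~Mottet. On the quantum chromatic gap II. arXiv:2610.40571, 2026.
\bibitem{CZ23} L.~Ciardo and S.~\v{Z}ivn\'y. Hierarchies of minion tests for PCSPs through tensors. \emph{SODA}, 2023.
\bibitem{DDZ26} J.~van Dobben de Bruyn, R.~van Dobben de Bruyn, and P.~Zeman. Mermin--Peres magic rectangles modulo odd primes. arXiv:2609.20746, 2026.
\bibitem{EKL23} D.~Ellis, G.~Kindler, and N.~Lifshitz. An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games. \emph{STOC}, 2023.
\bibitem{FS02} U.~Feige and G.~Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. \emph{Random Structures Algorithms} 20, 2002.
\bibitem{Fre26} M.~Frembs. A complete classification of the existence of finite-dimensional quantum solutions to inconsistent linear constraint systems. arXiv:2609.16490, 2026.
\bibitem{GW95} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM} 42, 1995.
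\bibitem{IM12} M.~Isaksson and E.~Mossel. Maximally stable Gaussian partitions with discrete applications. \emph{Israel J. Math.} 189, 2012.
\bibitem{KRT10} J.~Kempe, O.~Regev, and B.~Toner. Unique games with entangled provers are easy. \emph{SIAM J. Comput.} 39, 2010.
\bibitem{Khot02} S.~Khot. On the power of unique 2-prover 1-round games. \emph{STOC}, 2002.
\bibitem{KMS23} S.~Khot, D.~Minzer, and M.~Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Ann. of Math.} 198, 2023.
\bibitem{MR16} L.~Man\v{c}inska and D.~E. Roberson. Quantum homomorphisms. \emph{J. Combin. Theory Ser. B} 118, 2016.
\bibitem{MOO10} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 2010.
\bibitem{MS25} H.~Mousavi and T.~Spirig. A quantum unique games conjecture. \emph{ITCS}, 2025.
\bibitem{OAI26} OpenAI. Preprint on the Unique Games Conjecture, 2026. Cited from memory.
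\bibitem{Rag08} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.
\bibitem{Slo19} W.~Slofstra. The set of quantum correlations is not closed. \emph{Forum Math. Pi} 7, 2019.
\bibitem{Tsi87} B.~S. Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. \emph{J. Soviet Math.} 36, 1987.
\end{thebibliography}
}

\appendix
\section{Omitted proofs}\label{app_omitted}

\begin{lem*}[Lemma~\ref{lem_generic} restated]
For fixed $m$, a random $m$-dimensional $\F_2$-subspace of $\F^3$ is generic with probability tending to $1$ as $d\to\infty$.
\end{lem*}
\begin{proof}
Draw $\gamma^1,\dots,\gamma^m\in\F^3$ independently, and put $\gamma^c=\sum_ic_i\gamma^i$ for $c\in\F_2^m\setminus\{0\}$. For $c\neq c'$, the vectors $\gamma^c$ and $\gamma^{c'}$ are independent and uniform. So, with probability tending to $1$, all $\gamma^c$ are non-zero and span distinct lines. Conditioned on all $\gamma^c$ being non-zero, their span is a uniform $m$-dimensional subspace. It remains to check the second condition of genericity.

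Suppose that an $\F_2$-linear $\varphi$ satisfies $(\varphi(\gamma^c)\cdot\gamma^c)^2=\gamma^c_1\gamma^c_2\gamma^c_3$ for all $c$ in a set $D\subseteq\F_2^m\setminus\{0\}$. Squaring is additive, so the $3m$ elements $\psi_{ij}=(\varphi(\gamma^i)_j)^2$ solve the linear system
\begin{equation}\label{eq_system}
\sum_{i=1}^m\sum_{j=1}^3c_i\,(\gamma_j^c)^2\,\psi_{ij}=\gamma_1^c\gamma_2^c\gamma_3^c\qquad(c\in D).
\end{equation}

Replace each $\gamma^i_j$ by an indeterminate $t_{ij}$. We claim that the resulting system is solvable over $\mathbb L=\F_2(t_{ij})$ only if $|D|\leq3m$. The square-free monomials in the $t_{ij}$ form a basis of $\mathbb L$ over $\mathbb L_0=\F_2(t_{ij}^2)$. The coefficient of $\psi_{ij}$, as a function of $c\in D$, is
\[
c\mapsto c_i\sum_{i'}c_{i'}\,t_{i'j}^2,
\]
and it takes values in $\mathbb L_0$. Let $\mathcal E$ be the $\mathbb L_0$-span of these $3m$ functions. Let $\mathcal P_k$ be the $\mathbb L_0$-span of the non-constant monomials in $c$ of degree at most $k$, viewed as functions on $D$. Then $\mathcal E\subseteq\mathcal P_2$.

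If the system is solvable, comparing coefficients of $t_{i1}t_{i'2}t_{i''3}$ shows that $c\mapsto c_ic_{i'}c_{i''}$ lies in $\mathcal E$ for all $i,i',i''$. Since $c_i^2=c_i$, this gives $\mathcal P_3\subseteq\mathcal E$. Thus $\mathcal E=\mathcal P_2=\mathcal P_3$ is closed under multiplication by each $c_i$, and so it contains every non-constant monomial. The indicator of a non-zero point of $\F_2^m$ is a polynomial without constant term. Hence $\mathcal E$ contains all functions $D\to\mathbb L_0$, and $|D|=\dim\mathcal E\leq3m$, as claimed.

Now let $|D|=3m+1$. By the claim, some linear combination of the equations has left side zero and right side non-zero. After clearing denominators, its coefficients are polynomials over $\F_2$, and its right side is a non-zero polynomial $P_D$ that does not depend on $d$. The system~\eqref{eq_system} has no solution over $\F$ unless $P_D(\gamma^1,\dots,\gamma^m)=0$. By the Schwartz--Zippel lemma, this has probability at most $\deg(P_D)/2^d$. A union bound over the finitely many sets $D$ finishes the proof.
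\end{proof}

\end{document}
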